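# A Pendulum Criterion for Parameter Convergence in Delayed Teleoperation of Revolute Arms along Band-Limited Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for composite adaptive controllers assume that the robot regressor is exciting. In teleoperation this is hard to ensure, because the operator chooses the path and the network changes its timing. This paper decides when the assumption holds for frictionless rigid arms with revolute joints that follow band-limited or polynomial joint paths with arbitrary timing. We use a regressor that covers all link geometries at once. It fails to be exciting if and only if a linear combination of the joint angles moves at constant rate, or a signed sum of them obeys the pendulum equation. Consequently, along a bounded band-limited motion this regressor is persistently exciting exactly when the joint velocity is. A time-varying delay can destroy this property, and a condition on the turning points of the motion prevents that. The results give exponential parameter convergence, under conditions on the joint motion alone, for a teleoperator with measured forces, a band-limited operator input, a free slave and a sufficiently fast tracking filter.

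## 1. Introduction

In a bilateral teleoperator, a person moves a master arm, a remote slave arm repeats the motion, and the forces that the slave meets are sent back. Good performance requires dynamic models of both arms. Since tools and payloads change, these models are often learned during operation.

Composite adaptation recovers the true parameters if the regressor is persistently exciting (PE) [2]. Estimators with memory need excitation on only one interval [3, 4], and this remains the hypothesis of recent controllers for Euler–Lagrange systems [5]. Without it, one either learns only the excited part of the parameter vector [6] or adds a probing signal [7].

Communication delay is a second difficulty. Adaptive teleoperators are known to synchronize under constant delays [8, 9] and time-varying delays [10], but those results do not assert that the estimates become correct. Li, Yin, Zhang, Dong and Johansson [1] set a stronger goal: parameter convergence under time-varying delays, with no excitation hypothesis on the regressor. Their theorem cannot hold as stated, since an arm at rest does not reveal its inertia (Remark 3). This leaves the question behind it open. Which motions of the operator identify the arms, and can the delay destroy the information that they carry?

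For linear plants, Boyd and Sastry [11] characterized excitation by the spectrum of the input. Lin and Kanellakopoulos [12] showed that nonlinearities can help in strict-feedback systems, and [13] gives a rank criterion for signals generated by autonomous systems. For manipulators, the parameters that *some* motion can identify are known [14], and individual exciting trajectories are found numerically [15]. The closest general result is the zero-one law of Boullé, Halikias, Otto and Townsend [16]: if one input identifies an analytic system, then almost every Gaussian random input does. That law does not describe the exceptional motions of a robot, or exclude that a delay turns a good motion into an exceptional one.

This paper determines the exceptions for frictionless revolute arms with any number of joints, along paths in a class that contains all bounded band-limited signals and all polynomials.

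- First, we give a necessary and sufficient condition for excitation of a geometry-free regressor, valid for every timing. If the path is not contained in a hyperplane, at most one parameter direction is lost, and it is a pendulum or a free rotor. If the motion also contains a pause, nothing is lost.
- Second, for bounded band-limited motions we reduce PE of this regressor to PE of the joint velocity. PE survives all sufficiently slow delays. Under a condition on turning points, it survives every delay allowed by Assumption 1.
- Third, we deduce exponential parameter convergence for a composite adaptive teleoperator with a band-limited operator input, a free slave and a sufficiently fast tracking filter. The controller needs neither probing nor the values of the delays.

The sufficient conditions also apply to the usual base-parameter regressor of every revolute arm. No genericity is assumed.

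Section 2 describes the model and the paths. Section 3 proves the excitation theorems. The controller is given in Section 4 and analysed in Section 5. Section 6 treats the two-link arm of [1], and Section 7 concludes.

**Notations.** The imaginary unit is $\mathrm i$. A dot denotes $d/dt$, and a prime denotes differentiation in the path parameter $s$. A trigonometric polynomial is a finite sum $\sum_\nu f_\nu e^{\mathrm i\nu^\top q}$ with $\nu\in\mathbb Z^n$. Its degree in $q_j$ is the largest $|\nu_j|$ that occurs. For nonzero real trigonometric polynomials, degrees add under multiplication. We put $\Sigma=\{-1,0,1\}^n\setminus\{0\}$ and call $\ell^\top q$, $\ell\in\Sigma$, a *signed sum*. All intervals have positive length.

## 2. Problem Formulation and Preliminaries

The master ($i=m$) and the slave ($i=s$) are rigid fixed-base serial arms with $n$ revolute joints:

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i+F_i. \tag{1}$$

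Here $\tau_i$ is the control torque and $F_i$ is the external joint torque. Omitting the index $i$, we use the following properties.

- **P1.** $M(q)$ is symmetric, bounded and uniformly positive definite.
- **P2.** $C$ is formed from the Christoffel symbols of $M$, so $\dot M-2C$ is skew symmetric.
- **P3.** $G=\nabla U$, where $U$ is a trigonometric polynomial of degree at most one in each angle. The entry $M_{jk}$ has degree at most two in each angle and does not depend on $q_1,\dots,q_{\min(j,k)}$.

To see P3, note that the position $x(q)$ of a material point has degree at most one in each angle. The potential is a mass integral of heights, and $M_{jk}$ is a mass integral of $(\partial x/\partial q_j)^\top(\partial x/\partial q_k)$. Turning a joint of index at most $\min(j,k)$ rotates both factors together.

Let $\mathcal L$ be the finite-dimensional real vector space of all Lagrangians

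$$L=\tfrac12\dot q^\top M(q)\dot q-U(q)$$

that satisfy P3, with $M$ symmetric and $U$ of zero mean. We do not require $M$ to be definite or invertible, because elements of $\mathcal L$ also represent parameter errors. Fixing a basis of $\mathcal L$ gives the last property.

- **P4.** If $\theta$ is the coordinate vector of $L$, then

$$\mathcal E(L):=\frac{d}{dt}(M\dot q)-\frac{\partial L}{\partial q}=Y_o(q,\dot q,\ddot q)\,\theta. \tag{2}$$

The regressor $Y_o$ depends only on $n$. The base-parameter regressor of an arm with known geometry is its restriction to a subspace, and is therefore exciting whenever $Y_o$ is. Our necessity statements concern $Y_o$ itself. We write $Y_w$ for any solution of $\dot Y_w=-Y_w+Y_o$.

**Assumption 1.** The delays satisfy $0\le T_i(t)\le h$ and $|\dot T_i(t)|\le d<1$, and $\dot T_i$ is Lipschitz with constant $d_2$.

**Definition 2.** A *motion* is a curve $q(t)$ with locally Lipschitz derivative. A Lagrangian $L\in\mathcal L$ is *hidden* on an interval $J$ if $\mathcal E(L)=0$ almost everywhere on $J$. The motion is *exciting on $J$* if only $L=0$ is hidden. For compact $J$ this means $\int_JY_o^\top Y_o\,dt>0$. The regressor is *PE* if these integrals have a common positive definite lower bound over all windows of some fixed length in $[0,\infty)$.

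**Remark 3.** Some condition on the motion is unavoidable. The proof in [1] uses the identity $z=P\tilde\theta$ with $P\ge\kappa_0I$, where $\tilde\theta=\theta-\hat\theta$. Its update laws give

$$\frac d{dt}(z-P\tilde\theta)=-\mu(z-P\tilde\theta),$$

but they start from $z(0)=0$ and $P(0)>0$. The identity therefore fails unless $\tilde\theta(0)=0$. For a counterexample to the conclusion, place both two-link arms of [1] at rest in the same posture. Let only the first parameter, which does not affect gravity, be wrongly estimated. Then the tracking errors, the prediction errors and $z$ stay zero, and the estimate never changes.

**Definition 4.** A path $\gamma:\mathbb R\to\mathbb R^n$ is *admissible* if it is polynomial, or if it extends to an entire function of finite order and is bounded on $[0,\infty)$. It is *full* if it lies in no affine hyperplane. A *clock* is a function $\sigma(t)$ whose derivative is positive and locally Lipschitz.

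The main examples are the bounded band-limited signals. A signal bounded by $A$ with spectrum in $[-\Omega,\Omega]$ extends to an entire function satisfying

$$\|\gamma(s)\|\le Ae^{\Omega|\operatorname{Im}s|}$$

(see [17]). We call this class $\mathcal B(A,\Omega)$. It is invariant under real shifts and, by Montel's theorem, compact for locally uniform convergence. Step responses of stable finite-dimensional linear systems are also arcs of admissible paths.

Under Assumption 1, $t-T_i(t)$ is a clock. A delay therefore changes the clock of a motion $\gamma(\sigma(t))$ and keeps its path.

## 3. Excitation Analysis

### 3.1. Excitation on an interval

For a path $\gamma$, let $\mathbb K$ be the field generated over $\mathbb C$ by the components of $\gamma',\gamma'',\dots$, and put $X_j=e^{\mathrm i\gamma_j}$. The next lemma is a form of Borel's theorem on exponential sums [18]. We include the standard argument from differential algebra [19].

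**Lemma 5.** *If $\gamma$ is admissible and full, then $X_1,\dots,X_n$ are algebraically independent over $\mathbb K$.*

*Proof.* Suppose not, and take a nontrivial relation $\sum_\nu a_\nu X^\nu=0$, with $a_\nu\in\mathbb K$ and $\nu\in\mathbb Z^n$, that has as few terms as possible. After division by one term we have $a_0=1$. Differentiation gives the shorter relation

$$\sum_{\nu\ne0}\big(a_\nu'+\mathrm i\,a_\nu\,\nu^\top\gamma'\big)X^\nu=0.$$

All its coefficients must vanish, so each $a_\nu X^\nu$ is constant. Hence $e^{\mathrm i\phi}\in\mathbb K$ for some $\phi=\nu^\top\gamma$ with $\nu\ne0$.

If $\gamma$ is polynomial, then $e^{\mathrm i\phi}$ is a rational function without zeros or poles, so it is constant. In the other case, $e^{\mathrm i\phi}$ is a quotient of entire functions of finite order, and so has finite order itself. By Hadamard's factorization theorem $\phi$ is a polynomial, and it is constant because it is bounded on $[0,\infty)$. Both conclusions contradict fullness. ∎

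We call

$$L_{\ell,\kappa,\varphi}=\tfrac12(\ell^\top\dot q)^2+\kappa\cos(\ell^\top q-\varphi) \tag{3}$$

a *pendulum Lagrangian* if either $\kappa>0$ and $\ell\in\Sigma$, or $\kappa=0$ and $\ell\in\mathbb R^n\setminus\{0\}$. The second case is a free rotor. Each such Lagrangian belongs to $\mathcal L$, and it is hidden exactly when $\psi=\ell^\top q$ satisfies

$$\ddot\psi+\kappa\sin(\psi-\varphi)=0. \tag{4}$$

Our main result says that there are no other obstructions.

**Theorem 6.** *Let $q(t)=\gamma(\sigma(t))$ on an interval $J$, where $\gamma$ is admissible and $\sigma$ is any clock. Then the following claims hold.*

1. *If $\gamma$ is full, every nonzero hidden Lagrangian is a multiple of a pendulum Lagrangian, and the hidden Lagrangians form a space of dimension at most one.*
2. *The motion fails to be exciting on $J$ if and only if (4) holds on $J$ for some pendulum Lagrangian.*

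*Proof.* Let $\gamma$ be full, and let $L\ne0$ be hidden, with inertia matrix $M$ and potential $U$. On $\sigma(J)$ define

$$\rho=\dot\sigma\circ\sigma^{-1}>0,\qquad N=\gamma'^\top M(\gamma)\gamma',\qquad p=\rho\,M(\gamma)\gamma'.$$

By Lemma 5, $\mathbb F=\mathbb K(X_1,\dots,X_n)$ is a field of rational functions in $n$ independent variables. It therefore carries commuting derivations $\partial_0,\dots,\partial_n$ defined as follows. For $j\ge1$, $\partial_j=\mathrm iX_j\,\partial/\partial X_j$, which vanishes on $\mathbb K$. The derivation $\partial_0$ acts as $d/ds$ on $\mathbb K$ and annihilates each $X_j$. Then

$$D:=\frac d{ds}=\partial_0+\sum_{k=1}^n\gamma_k'\,\partial_k,\qquad D\partial_j=\partial_jD\quad(j\ge1). \tag{5}$$

We identify a trigonometric polynomial $f$ with $f\circ\gamma\in\mathbb F$. This identification is injective. Under it, $\partial_jf=\partial f/\partial q_j$ and $\partial_0f=0$.

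We shall use twice the following fact about matrices $Z$ over $\mathbb F$:

$$\partial_0Z=0\ \text{ and }\ Z\gamma'=0\quad\Longrightarrow\quad Z=0. \tag{6}$$

Indeed, repeated application of $\partial_0$ gives $Z[\gamma',\dots,\gamma^{(n)}]=0$. The determinant of the bracket is the Wronskian of $n$ linearly independent analytic functions, so it is nonzero in $\mathbb F$.

The equation $\mathcal E(L)=0$ conserves energy even when $M$ is singular. Thus, for some real constant $E$,

$$\rho\,p_j'=\tfrac12\rho^2\partial_jN-\partial_jU,\qquad \tfrac12\rho^2N=W:=E-U, \tag{7}$$

where the first identity holds almost everywhere.

*Step 1: $N\ne0$.* Suppose $N=0$. Then $\partial_jN=0$. Also $W=0$, so $U$ is constant and hence zero. By (7), $p$ is a constant vector, and $p^\top\gamma'=\rho N=0$. Fullness gives $p=0$, so $M\gamma'=0$. By (6), $M=0$, which contradicts $L\ne0$.

*Step 2: the momentum is a closed form.* Choose an interior point of $\sigma(J)$ where $N\ne0$. On a small disc around it, $\rho=\sqrt{2W/N}$ is holomorphic and nonzero. The field $\mathbb F(\rho)$ consists of meromorphic functions on this disc and is algebraic over $\mathbb F$. Derivations extend uniquely to algebraic extensions in characteristic zero. Hence the $\partial_j$ extend, they still commute, and (5) remains valid. By analyticity, (7) holds in $\mathbb F(\rho)$.

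Applying $\partial_j$ to the energy identity gives

$$-\partial_jU=\rho N\,\partial_j\rho+\tfrac12\rho^2\partial_jN.$$

Substituting this into the first identity of (7), we obtain

$$Dp_j=\partial_j(\rho N)=\partial_j(p^\top\gamma'). \tag{8}$$

Put $b_{jk}=\partial_jp_k-\partial_kp_j$. By (5) and (8), $Db_{jk}=0$. Since $D$ is ordinary differentiation on the disc, $b_{jk}$ is a complex number.

This number is zero. If $\rho\notin\mathbb F$, then the $p_j$ and their derivatives lie in $\rho\mathbb F$, and $\rho\mathbb F\cap\mathbb C=\{0\}$. If $\rho\in\mathbb F$, expand $p_j$ and $p_k$ as iterated Laurent series in $X_1,\dots,X_n$ over $\mathbb K$. The derivation $\partial_j$ multiplies the coefficient of $X^\nu$ by $\mathrm i\nu_j$, so $b_{jk}$ has zero constant term. In both cases,

$$\partial_jp_k=\partial_kp_j. \tag{9}$$

*Step 3: $M$ has rank one.* From (5), (8) and (9),

$$\partial_0p_j=\sum_k\gamma_k'(\partial_jp_k-\partial_kp_j)=0.$$

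The matrix $Z=pp^\top-2WM$ has entries in $\mathbb F$ and satisfies $\partial_0Z=0$. Moreover, $Z\gamma'=(\rho^2N-2W)M\gamma'=0$. By (6),

$$pp^\top=2WM. \tag{10}$$

*Step 4: the structure of the arm.* Since $p^\top\gamma'=\rho N\ne0$, there is a largest index $r$ with $p_r\ne0$. For $k>r$, (9) gives $\partial_kp_r=0$. Hence the nonzero product $2WM_{rr}=p_r^2$ has degree zero in $q_k$, and so does $M_{rr}$. By P3, $M_{rr}$ is also independent of $q_1,\dots,q_r$. It is therefore a constant $c\ne0$.

Put $\ell=p/p_r$. By (10),

$$\ell_j=M_{jr}/c,\qquad M=c\,\ell\ell^\top,\qquad p_r^2=2cW.$$

Each $\ell_j$ is a real trigonometric polynomial, with $\ell_r=1$ and $\ell_j=0$ for $j>r$. By P3, $\ell_j$ is independent of $q_1,\dots,q_j$. Substituting $p=p_r\ell$ into (9) gives

$$\ell_k\,\partial_jW-\ell_j\,\partial_kW=2W(\partial_k\ell_j-\partial_j\ell_k). \tag{11}$$

For $k=r$ this reads

$$\partial_jW=\ell_j\,\partial_rW+2W\,\partial_r\ell_j.$$

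Let $W$ have degree $u\ge0$ in $q_r$, and suppose that $\ell_j$ has degree $v\ge1$ in $q_r$. On the left, the coefficient of $e^{\mathrm i(u+v)q_r}$ is zero. On the right, it is $\mathrm i(u+2v)$ times the product of the two leading coefficients, which is nonzero. This contradiction shows that $\partial_r\ell_j=0$, and hence

$$\partial_jW=\ell_j\,\partial_rW\qquad(j=1,\dots,n). \tag{12}$$

The left side of (11) now vanishes, so $\partial_k\ell_j=\partial_j\ell_k$. The first of these derivatives is zero when $k\le j$, and the second is zero when $j\le k$. Thus $\ell$ is constant.

By (12), every frequency $\nu$ of $W$ satisfies $\nu=\nu_r\ell$. By P3, the entries of $\nu$ lie in $\{-1,0,1\}$. So either $U=0$, or $\ell\in\Sigma$ and $U=-c\kappa\cos(\ell^\top q-\varphi)$ for some $\kappa>0$ and $\varphi$. We have shown that $L=cL_{\ell,\kappa,\varphi}$.

Suppose that two hidden Lagrangians were linearly independent. Their sum has an inertia matrix of rank one, so their vectors $\ell$ are parallel. Then some nonzero combination has $M=0$, which Step 1 excludes. This proves Claim 1.

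For full paths, Claim 2 follows from Claim 1. If $\gamma$ is not full, then some $\ell^\top q$ is constant, so (4) holds with $\kappa=0$ and the motion is not exciting. ∎

**Remark 7.** The timing in Theorem 6 is arbitrary, but the path cannot be: every unforced motion of an arm hides that arm's own Lagrangian. Informally, Lemma 5 forces a Lagrangian that has $\gamma$ as an orbit to have the translates of $\gamma$ as orbits too. Step 2 is the classical conservation of Lagrange brackets [20], applied to this family.

Call an analytic function $\phi$ a *swing* on a compact interval $S$ if there are $\varphi\in\mathbb R$ and $0<a<\pi$ with the following properties on $S$. We have $|\phi-\varphi|\le a$, the derivative $\phi'$ vanishes exactly where equality holds, and these zeros are simple.

**Corollary 8.** *Let $\gamma$ be admissible and full.*

1. *If $\gamma$ is bounded and band-limited, then $q(t)=\gamma(t-T)$ is exciting on every interval, for every constant $T$.*
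2. *Suppose that a motion on $J$ is constant on one subinterval and equals $\gamma\circ\sigma$ on another, where $\sigma$ is a clock. Then it is exciting on $J$. Under every delay satisfying Assumption 1, its delayed copy is exciting on the corresponding interval.*
3. *Let $S$ be a compact interval. The motion $\gamma\circ\sigma$ is exciting for every clock $\sigma$ with range $S$ if and only if every $\ell^\top\gamma'$, $\ell\ne0$, has a zero in $S$ and no signed sum of $\gamma$ is a swing on $S$.*

*Proof.* For Claim 1, equation (4) with $\kappa>0$ would be a nontrivial relation among $1$, $X^\ell$ and $X^{-\ell}$ over $\mathbb K$, contrary to Lemma 5. With $\kappa=0$, it makes $\ell^\top\gamma$ affine and bounded. Then $\ell^\top\gamma$ is constant, contrary to fullness.

For Claim 2, apply Theorem 6 on the second subinterval. A nonzero Lagrangian hidden on $J$ must be a multiple of (3), so (4) holds on all of $J$. A solution of (4) that is constant on a subinterval is constant throughout, again contrary to fullness. The delayed copy satisfies the same hypotheses, because a composition of clocks is a clock.

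For Claim 3, put $\phi=\ell^\top\gamma$. If $\phi'$ has no zero in $S$, the clock $\dot\sigma=1/|\phi'(\sigma)|$ gives (4) with $\kappa=0$. If $\ell\in\Sigma$ and $\phi$ is a swing, fix $\kappa>0$ and set

$$\rho(s)^2=\frac{2\kappa\,[\cos(\phi(s)-\varphi)-\cos a]}{\phi'(s)^2}. \tag{13}$$

The numerator and denominator have the same double zeros, so $\rho$ can be taken analytic and positive on $S$. The clock $\dot\sigma=\rho(\sigma)$ gives $\dot\psi^2=2\kappa[\cos(\psi-\varphi)-\cos a]$, and differentiation gives (4).

Conversely, suppose that every $\ell^\top\gamma'$ has a zero in $S$ and that some clock gives a motion that is not exciting. Then some nonconstant $\psi=\ell^\top q$ solves (4) and has a stationary point. This forces $\kappa>0$ and $\ell\in\Sigma$, and $\psi$ is part of a pendulum oscillation of amplitude less than $\pi$. Hence $\ell^\top\gamma$ is a swing. ∎

### 3.2. Persistent excitation

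For $\gamma\in\mathcal B(A,\Omega)$ and constants $\Delta,\varepsilon>0$, consider two conditions. Neither involves the dynamics of an arm.

- **M1.** $\int_s^{s+\Delta}\gamma'\gamma'^\top\ge\varepsilon I$ for all $s\ge0$.
- **M2.** For every $\ell\in\Sigma$ and $s\ge0$, the window $[s,s+\Delta]$ contains three stationary points of $\ell^\top\gamma$ whose values differ pairwise by at least $\varepsilon$.

M1 says that the operator keeps using all $n$ degrees of freedom. M2 says that no signed sum keeps turning at the same two values.

**Theorem 9.** *Let $\gamma\in\mathcal B(A,\Omega)$.*

1. *$Y_o$ is PE along $q=\gamma$ if and only if M1 holds for some $\Delta,\varepsilon>0$.*
2. *Suppose that M1 holds. There is $d_0\in(0,1)$, depending only on $n,A,\Omega,\Delta,\varepsilon,d_2$, with the following property. Assume that $d\le d_0$ or that M2 holds. Then there are $\Delta^*,\varepsilon^*>0$, depending only on these data and $d$, for which the statement below is true.*

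   *Let $T$ satisfy Assumption 1, and put $q^*(t)=\gamma(t-T(t))$. Let $J\subset[h,\infty)$ be a window of length $\Delta^*$, and let $q$ be a motion with $\|q-q^*\|+\|\dot q-\dot q^*\|\le\varepsilon^*$ on $J$. Then, along $q$,*

$$\int_JY_o^\top Y_o\,dt\ge\varepsilon^*I,\qquad \int_JY_w^\top Y_w\,dt\ge\varepsilon^*I. \tag{14}$$

*Proof.* We start with Claim 2 and treat its two alternatives together. We show that $\Delta^*=2k$ and $\varepsilon^*=1/k$ work for some integer $k\ge2$. In the first alternative we also take $d_0=1/k$. In the second, $d<1$ is fixed.

If no $k$ works, then for each $k$ there are a path, a delay, a window and a motion that violate (14). Shift time so that the window is $[-k,k]$, and shift the path parameter so that the clock $\sigma_k$ vanishes at zero. Call the shifted path and motion $\gamma_k$ and $q_k$. There is a unit vector $\theta_k$ such that $Y_o\theta_k$ or $Y_w\theta_k$ has squared $L^2$ norm less than $1/k$ on $[-k,k]$. Since $Y_o\theta_k=(d/dt+1)Y_w\theta_k$, in either case

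$$Y_o\theta_k\to0\quad\text{in distributions on }\mathbb R. \tag{15}$$

By the theorems of Montel and Arzelà–Ascoli, we may pass to a subsequence along which

- $\theta_k\to\theta$, with $\|\theta\|=1$;
- $\gamma_k\to\bar\gamma\in\mathcal B(A,\Omega)$, locally uniformly with all derivatives;
- $\sigma_k\to\sigma$ in $C^1_{\rm loc}$, where $\sigma$ is a clock mapping $\mathbb R$ onto $\mathbb R$.

In the first alternative $\sigma(t)=t$. Conditions M1 and M2 pass to the limit, so $\bar\gamma$ is full, and in the second alternative it satisfies M2. Also, $q_k\to\bar q=\bar\gamma\circ\sigma$ in $C^1_{\rm loc}$.

In (2), both $M\dot q$ and $\partial L/\partial q$ are continuous functions of $(q,\dot q,\theta)$. Hence (15) shows that the Lagrangian with coordinates $\theta$ is hidden along $\bar q$ on $\mathbb R$.

In the first alternative, this contradicts Claim 1 of Corollary 8. In the second, Theorem 6 gives a bounded nonconstant solution $\psi=\ell^\top\bar q$ of (4) on $\mathbb R$. Boundedness excludes $\kappa=0$, so $\ell\in\Sigma$. A solution of the pendulum equation takes at most two values at its stationary points, which contradicts M2. Claim 2 is proved.

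Sufficiency in Claim 1 is the case $T\equiv0$, $h=0$. For necessity, observe that the Lagrangian $\frac12(\ell^\top\dot q)^2$ has torque $\ell\,\ell^\top\gamma''$. Thus PE gives a positive lower bound for $\int(\ell^\top\gamma'')^2$, uniformly over unit vectors $\ell$ and windows of a fixed length. If M1 failed for all $\Delta$ and $\varepsilon$, the compactness argument above would give a limit $\bar\gamma$ of shifts of $\gamma$ and a unit vector $\ell$ with $\ell^\top\bar\gamma'\equiv0$. Then $\ell^\top\bar\gamma''\equiv0$, contrary to the lower bound. ∎

**Remark 10.** Claim 1 is a counterpart, for manipulators, of the richness theorem in [11]. The condition has dimension $n$, however many parameters are unknown.

For a finite sum of sinusoids, almost periodicity makes both conditions easy to check. M1 holds whenever the path is full. M2 holds whenever each signed sum has three local extrema with different values, because strict extrema persist under small perturbations.

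The constants in (14) come from compactness and may be small. They must depend on the bandwidth: the Fourier truncations of a pendulum oscillation satisfy (4) up to an error that is exponentially small in $\Omega$.

## 4. Adaptive Control Design

We assume that the joint positions, the joint velocities and $F_i$ are measured. The prediction error of [1] also requires $F_i$. The vector $\theta_i$ may represent the Lagrangian of arm $i$ in $\mathcal L$, or in any known subspace that contains it.

Local references $x_m,x_s\in\mathbb R^n$ are generated by

$$\ddot x_m+b_0\dot x_m=F_m+F_s(t-T_s(t)),\qquad \ddot x_s+2\beta\dot x_s+\beta^2x_s=\beta^2q_m(t-T_m(t)), \tag{16}$$

where $b_0,\beta>0$. Put $e_i=q_i-x_i$ and $\eta_i=\dot e_i+\lambda e_i$, with $\lambda>0$. Define the regressor $Y_i$ by

$$Y_i\theta_i=M_i(q_i)(\ddot x_i-\lambda\dot e_i)+C_i(q_i,\dot q_i)(\dot x_i-\lambda e_i)+G_i(q_i),$$

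and apply

$$\tau_i=Y_i\hat\theta_i-K_i\eta_i-F_i,\qquad K_i=K_i^\top>0. \tag{17}$$

Let $Y_{iw}$ and $y_{iw}$ be the outputs of the filter $(d/dt+1)^{-1}$, started from zero and driven by $Y_o(q_i,\dot q_i,\ddot q_i)$ and $\tau_i+F_i$, respectively. Integration by parts in (2) computes $Y_{iw}$ without accelerations. The prediction error is

$$e_{iw}=y_{iw}-Y_{iw}\hat\theta_i=Y_{iw}\tilde\theta_i,\qquad \tilde\theta_i=\theta_i-\hat\theta_i.$$

The update laws are

$$\begin{aligned}
\dot{\hat\theta}_i&=\Gamma_i(-Y_i^\top\eta_i+\delta z_i),\\
\dot z_i&=-\mu z_i+Y_{iw}^\top e_{iw}-P_i\dot{\hat\theta}_i,& z_i(0)&=0,\\
\dot P_i&=-\mu P_i+Y_{iw}^\top Y_{iw},& P_i(0)&=0,
\end{aligned} \tag{18}$$

where $\Gamma_i=\Gamma_i^\top>0$ and $\delta,\mu>0$.

**Remark 11.** These components are known. They are the composite law of [2], Kreisselmeier's regressor memory [21] written with the variable $z_i$ of [1], and reference dynamics in the spirit of [10]. Because $P_i(0)=0$, the identity $z_i=P_i\tilde\theta_i$ is exact. The lower bound on $P_i$ will now be derived from the motion.

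## 5. Stability Analysis

Let the slave move freely, and model the operator by a voluntary torque and an arm impedance:

$$F_s=0,\qquad F_m=f(t)-K_hq_m-B_h\dot q_m. \tag{19}$$

Here $K_h>0$ and $B_h\ge0$ are constant symmetric matrices, and $f$ is bounded and band-limited. None of them is known to the controller. The operator's *intended motion* is the unique solution, bounded on $\mathbb R$, of

$$\gamma''+(b_0I+B_h)\gamma'+K_h\gamma=f. \tag{20}$$

It is the convolution of $f$ with an integrable kernel, so it is band-limited.

**Theorem 12.** *Consider (1) with (16)–(19) under Assumption 1. For arbitrary initial positions, velocities, references and estimates, and any continuous initial history, the following claims hold.*

1. *All signals are bounded, $q_m-\gamma\to0$, and*
$$\limsup_{t\to\infty}\|q_s(t)-q_m(t-T_m(t))\|\le c_0/\beta,$$
*where $c_0$ depends only on $\gamma$, $d$ and $d_2$.*
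2. *If $\gamma$ satisfies M1, then $\tilde\theta_m$, $\eta_m$ and $e_m$ tend to zero exponentially.*
3. *Suppose in addition that $d\le d_0$ or that $\gamma$ satisfies M2. Then there is $\beta_0$, depending only on $\gamma$, $d$ and $d_2$, such that $\tilde\theta_s$, $\eta_s$ and $e_s$ tend to zero exponentially whenever $\beta>\beta_0$.*

*The multiplicative constants in the exponential bounds may depend on the solution.*

*Proof.* Substituting (17) into (1) gives

$$M_i\dot\eta_i+C_i\eta_i+K_i\eta_i=-Y_i\tilde\theta_i. \tag{21}$$

By (18), $P_i\ge0$. The difference $z_i-P_i\tilde\theta_i$ solves a homogeneous linear equation with zero initial value, so it vanishes. Define

$$V_i=\tfrac12\eta_i^\top M_i\eta_i+\tfrac12\tilde\theta_i^\top\Gamma_i^{-1}\tilde\theta_i.$$

Property P2 gives

$$\dot V_i=-\eta_i^\top K_i\eta_i-\delta\,\tilde\theta_i^\top P_i\tilde\theta_i. \tag{22}$$

Thus $\eta_i$, $\tilde\theta_i$, $e_i$ and $\dot e_i$ are bounded, and $\eta_i$ is square integrable.

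The reference $x_m$ solves the exponentially stable equation (20) with the additional bounded input $-K_he_m-B_h\dot e_m$. Hence $x_m$ and its first two derivatives are bounded. By (16), the same holds for $x_s$. It follows that $Y_i$, $\dot\eta_i$, $Y_{iw}$, $P_i$ and $z_i$ are bounded, and the solution exists for all time. Barbalat's lemma gives $\eta_i\to0$, so $e_i,\dot e_i\to0$. Therefore

$$q_m-\gamma\to0,\qquad \dot q_m-\gamma'\to0. \tag{23}$$

Put $q^*(t)=\gamma(t-T_m(t))$. Both $q^*$ and $\dot q^*$ are Lipschitz, with constants depending only on $\gamma$, $d$ and $d_2$. By (23), the input of the slave filter is $q^*+o(1)$. Its impulse response $k_\beta(t)=\beta^2te^{-\beta t}$ is nonnegative, with integral one and first moment $2/\beta$. Since the filter has relative degree two,

$$x_s=k_\beta*q^*+o(1),\qquad \dot x_s=k_\beta*\dot q^*+o(1).$$

Consequently,

$$\limsup_{t\to\infty}\big(\|q_s-q^*\|+\|\dot q_s-\dot q^*\|\big)\le c_0/\beta. \tag{24}$$

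This establishes Claim 1.

For the master, apply Theorem 9 with zero delay and use (23). For the slave, apply it with the delay $T_m$, set $\beta_0=c_0/\varepsilon^*$, and use (24). In each case (14) holds on all sufficiently late windows. For large $t$ we obtain

$$P_i(t)\ge e^{-\mu\Delta^*}\int_{t-\Delta^*}^tY_{iw}^\top Y_{iw}\ge e^{-\mu\Delta^*}\varepsilon^*I.$$

By P1 and (22), $\dot V_i\le-\alpha V_i$ eventually, for some $\alpha>0$. So $\eta_i$ and $\tilde\theta_i$ decay exponentially. The same holds for $e_i$, because $\dot e_i=-\lambda e_i+\eta_i$. Claims 2 and 3 follow. ∎

## 6. A Two-Link Example

### 6.1. A small delay that destroys excitation

Consider the two-link arm of [1], with joint angles $q_1,q_2$. The first and fifth columns of its five-parameter regressor are $(\ddot q_1,0)^\top$ and $(g\cos q_1,0)^\top$. Let the master trace the circle

$$\gamma(s)=\left(-\tfrac\pi2+a\sin s,\ a\cos s\right)^\top,\qquad 0<a<\pi.$$

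M1 holds, so the regressor is PE along this motion and under every constant delay. However, $\gamma_1$ is a swing. Writing $\operatorname{sinc}u=(\sin u)/u$, formula (13) becomes

$$\rho(s)^2=\kappa\,\operatorname{sinc}\frac{a(1+\sin s)}2\,\operatorname{sinc}\frac{a(1-\sin s)}2.$$

Choose $\kappa$ so that $\int_0^{2\pi}ds/\rho=2\pi$, and solve $\dot\sigma=\rho(\sigma)$. Then $T(t)=t-\sigma(t)$ is analytic and periodic. A time translation of $\sigma$ makes $\min T=0$. Expansion in $a$ gives

$$\dot T=-\frac{a^2}{48}\cos2\sigma+O(a^4),\qquad \max T=\frac{a^2}{48}+O(a^4).$$

Thus Assumption 1 holds for small $a$. For $a=0.5$ rad, with time in seconds, the delay varies by only about 5 ms.

The delayed motion satisfies $\ddot q_1+\kappa\cos q_1=0$. Its regressor therefore annihilates

$$(1,\,0,\,0,\,0,\,\kappa/g)^\top$$

at all times. If the slave follows the received signal exactly, no estimator can recover this parameter direction from its positions and torques. By Theorem 6, no other direction is lost. The example also shows that Claim 2 of Theorem 9 fails if both M2 and the restriction $d\le d_0$ are dropped.

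### 6.2. Motions that remain exciting

If the operator pauses and then traces any arc of the same circle, Corollary 8 shows that the delayed motion is exciting under every delay satisfying Assumption 1.

For a persistent example, take

$$\gamma(s)=(\sin\omega_1s+\sin\omega_2s,\ \ \sin\omega_3s+\sin\omega_4s)^\top$$

with rationally independent frequencies. This path is full. Each signed sum consists of $k\ge2$ sinusoids of unit amplitude. By Kronecker's theorem it comes arbitrarily close to $k$ and to $-k$ at arbitrarily late times, and rational independence allows it to equal $k$ at most once. It therefore has local maxima with infinitely many different values.

By Remark 10, M1 and M2 hold. The regressor remains PE under every delay satisfying Assumption 1, and all three claims of Theorem 12 apply.

## 7. Conclusion

For frictionless revolute arms moving along band-limited or polynomial paths, excitation of the geometry-free regressor is decided by the scalar equation (4), whatever the timing. For bounded band-limited motions, this reduces PE to a condition on the joint velocity. A time-varying delay can break that equivalence, and a condition on turning points restores it. Under the hypotheses of Theorem 12, the parameter convergence sought in [1] follows from conditions on the operator's motion alone. Explicit excitation margins, friction under time-varying delays, and closed-loop behaviour in contact are not treated here.
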